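\documentclass[journal]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}

\newcommand{\Pa}{P_\alpha}
\newcommand{\Qa}{Q_\alpha}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\rS}{\mathrm{S}}
\newcommand{\ea}{{\varepsilon(\alpha)}}
\DeclareMathOperator{\tr}{trace}
\newtheorem{theorem}{Theorem}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\begin{document}

\title{A Short Proof of $\varepsilon(\alpha)$-Optimality for Discrete-Time Output Feedback under Bounded Disturbances}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives a short proof of the theorem of Dogadin, Peregudin and Shirokih on the output-feedback controller that minimizes the $\ea$-norm of a discrete-time system. As in their statement, $\alpha$ is fixed, the plant has no cross terms, and positive definite solutions of two Riccati equations are given. The norm must be defined for at least one controller, which is automatic when these solutions are unique. We show that every closed loop for which the norm is defined has the same inner product with the Riccati closed loop. The optimal value, the lower bound and the uniqueness of the optimal response all follow from this identity. The proof solves no auxiliary control or filtering problem, uses no theorem about Riccati equations, and covers strictly causal linear time-invariant controllers of any order.
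\end{abstract}

\section{Introduction}

\IEEEPARstart{W}{hen} nothing is known about a disturbance except a bound on its magnitude, a controller is naturally judged by the set of outputs that the disturbance can produce. The invariant ellipsoids method encloses this set in an ellipsoid and makes the ellipsoid small. The method goes back to \cite{boyd,abedor}, and it was developed into design procedures based on linear matrix inequalities for state feedback \cite{nazin}, output feedback \cite{polyak} and filtering \cite{khlebnikov}.

For output feedback those procedures are sub-optimal. A solution in terms of two Riccati equations was given in \cite{peregudin} for continuous time, and by Dogadin, Peregudin and Shirokih \cite[Theorem~6]{dps} for discrete time. Later work treats periodic systems \cite{periodic} and state-feedback design from data \cite{dinh}.

The proof in \cite{dps} splits the closed loop into three subsystems and then applies a state-feedback theorem, a filtering theorem and a lemma on series connections. Another route is to rescale the plant and use a classical solution of the LQG or $\mathcal H_2$ problem \cite{astrom,dgkf,ts}. Each of these arguments reduces output feedback to another synthesis problem, which must then be solved. We avoid such a reduction. Instead of estimating the norm of a competing closed loop, we compute its inner product with the Riccati closed loop, and the competing controller drops out of the answer.

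The paper contributes the following:
\begin{itemize}
\item A self-contained proof of \cite[Theorem~6]{dps}. After an eigenvector check of stability, it consists of one iterated linear equation and one telescoping sum.
\item A comparison, at no extra cost, with every strictly causal linear time-invariant controller for which the norm is defined. This includes simultaneous changes of both gains, which the splitting in \cite{dps} does not cover as written (Section~\ref{sec:comparison}).
\end{itemize}

The controller and its optimal value are those of \cite{dps}. Two ingredients of the proof are classical: completion of squares \cite[Ch.~8]{astrom}, used here in bilinear form, and Kalman's orthogonality between the estimation error and the data \cite{kalman}, used here in deterministic form. Both are verified directly below.

\textbf{Notation.} We write $|v|$ for the Euclidean norm, $v^{\mathsf H}$ for the conjugate transpose, and $\rho(A)$ for the spectral radius. The relation $P\succ0$ means that $P$ is real, symmetric and positive definite. The system $\rS-\rS'$ is the one whose impulse response is the difference of those of $\rS$ and $\rS'$.

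\section{The $\ea$-norm and its Inner Product}

Fix $0<\alpha<1$, and let $\rS$ be the system
\begin{equation*}
s_{k+1}=\cA s_k+\cB w_k,\qquad z_k=\cC s_k .
\end{equation*}
Its $\ea$-norm is defined when $\rho^2(\cA)<\alpha$. It is given by $\|\rS\|^2_\ea\doteq\tr(\cC\cP\cC^\top)$, where
\begin{equation}
\cP=\frac1\alpha\cA\cP\cA^\top+\frac1{1-\alpha}\cB\cB^\top .
\label{eq:lyap}
\end{equation}
This trace is the sum of the squared semi-axes of an ellipsoid that contains all outputs reachable from rest with $|w_k|\le1$; see \cite{nazin,dps}. The interpretation is not needed in the proof.

Put $\omega_k\doteq\alpha^{-k}/(1-\alpha)$. For two such systems with impulse responses $Z_k=\cC\cA^k\cB$ and $Z'_k$ of the same size, define
\begin{equation*}
\langle\rS,\rS'\rangle_\alpha\doteq\sum_{k=0}^\infty\omega_k\tr\big(Z_k^\top Z'_k\big).
\end{equation*}
Iterating \eqref{eq:lyap} gives $\cP=\sum_{k\ge0}\omega_k\cA^k\cB(\cA^k\cB)^\top$, and hence $\|\rS\|_\ea^2=\langle\rS,\rS\rangle_\alpha$.

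\section{Main Results}

\subsection{Output-Feedback. Admissible Controllers}

The plant is
\begin{equation}
\begin{cases}
x_{k+1}=Ax_k+B_1w_k+B_2u_k,\\
y_k=C_1x_k+D_1w_k,\\
z_k=C_2x_k+D_2u_k,
\end{cases}
\label{eq:plant}
\end{equation}
with state $x$, disturbance $w$, control $u$, measurement $y$ and regulated output $z$. All matrices are real. We allow any controller of finite order of the form
\begin{equation}
\xi_{k+1}=A_c\xi_k+B_cy_k,\qquad u_k=C_c\xi_k .
\label{eq:controller}
\end{equation}
The closed loop from $w$ to $z$ then has the matrices
\begin{equation*}
\cA=\begin{bmatrix}A&B_2C_c\\B_cC_1&A_c\end{bmatrix},\qquad
\cB=\begin{bmatrix}B_1\\B_cD_1\end{bmatrix},
\end{equation*}
and $\cC=\begin{bmatrix}C_2&D_2C_c\end{bmatrix}$. Call the controller \emph{admissible} if $\rho^2(\cA)<\alpha$, that is, if the $\ea$-norm of its closed loop is defined.

The controllers considered in \cite{dps} are
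\begin{equation}
\begin{cases}
\hat x_{k+1}=A\hat x_k+B_2u_k+L(C_1\hat x_k-y_k),\\
u_k=K\hat x_k.
\end{cases}
\label{eq:observer}
\end{equation}
They are the case $A_c=A+B_2K+LC_1$, $B_c=-L$, $C_c=K$ of \eqref{eq:controller}. In terms of $e=x-\hat x$, their closed loop $\rS_{KL}$ obeys
\begin{equation}
\begin{cases}
x_{k+1}=(A+B_2K)x_k-B_2Ke_k+B_1w_k,\\
e_{k+1}=A_Le_k+B_Lw_k,
\end{cases}
\label{eq:triangular}
\end{equation}
where $A_L\doteq A+LC_1$ and $B_L\doteq B_1+LD_1$.

\subsection{Output-Feedback. $\ea$-Optimal Controller}

The gains proposed in \cite{dps} are
\begin{align}
K&=-\Big(B_2^\top\Qa B_2+\frac{\alpha}{1-\alpha}D_2^\top D_2\Big)^{-1}B_2^\top\Qa A,
\label{eq:K}\\
L&=-A\Pa C_1^\top\Big(C_1\Pa C_1^\top+\frac{\alpha}{1-\alpha}D_1D_1^\top\Big)^{-1}.
\label{eq:L}
\end{align}
With these abbreviations, the two Riccati equations of \cite{dps} read
\begin{align}
\Qa&=\frac1\alpha A^\top\Qa(A+B_2K)+\frac1{1-\alpha}C_2^\top C_2,
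\label{eq:Q}\\
\Pa&=\frac1\alpha A\Pa(A+LC_1)^\top+\frac1{1-\alpha}B_1B_1^\top .
\label{eq:P}
\end{align}
In speaking of a solution, we understand that the inverse in \eqref{eq:K} or \eqref{eq:L} exists.

\begin{theorem}\label{thm:main}
Let $0<\alpha<1$, $B_1D_1^\top=0$ and $C_2^\top D_2=0$. Let $\Pa,\Qa\succ0$ and $K,L$ satisfy \eqref{eq:K}--\eqref{eq:P}. Suppose that at least one of the following holds:
\begin{itemize}
\item[(a)] $\Pa$ and $\Qa$ are the only positive definite solutions of their Riccati equations;
\item[(b)] some controller \eqref{eq:controller} is admissible.
\end{itemize}
Choose $R$ with $R^\top R=\frac{1-\alpha}{\alpha}B_2^\top\Qa B_2+D_2^\top D_2$, and put
\begin{equation*}
J\doteq\tr\big(B_1^\top\Qa B_1\big)+\tr\big(RK\Pa K^\top R^\top\big).
\end{equation*}
Then the controller \eqref{eq:observer} is admissible, and the closed loop $\rS$ of every admissible controller \eqref{eq:controller} satisfies
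\begin{equation}
\langle\rS,\rS_{KL}\rangle_\alpha=J .
\label{eq:main}
\end{equation}
Consequently,
\begin{equation}
\|\rS\|^2_\ea=J+\|\rS-\rS_{KL}\|^2_\ea .
\label{eq:pyth}
\end{equation}
Thus $\rS_{KL}$ attains the minimum $\ea$-norm, which equals $\sqrt J$, and all minimizers have the same closed-loop impulse response.
\end{theorem}

The proof is given in the Appendix.

\begin{remark}
Theorem~\ref{thm:main} contains \cite[Theorem~6]{dps}. That statement refers to \emph{the} positive definite solution, which is (a), and to a minimum of the norm, which has no meaning without (b). Either one suffices. The stabilizability, detectability, controllability and observability assumptions of \cite{dps} are not used. As in \cite{dps}, the matrices $D_1$ and $D_2$ may be rank deficient, and the existence of $\Pa$ and $\Qa$ is a hypothesis.
\end{remark}

\begin{remark}
Conditions (a) and (b) cannot both be omitted, even under the structural assumptions of \cite{dps}. Take $A=\operatorname{diag}(\sqrt\alpha,0)$, $B_1=C_1=I$, $B_2=[\,0\;\;1\,]^\top$, $C_2=[\,1\;\;1\,]$, $D_1=0$ and $D_2=0$. Then $\Pa=I/(1-\alpha)$ and $\Qa=C_2^\top C_2/(1-\alpha)+\operatorname{diag}(t,0)$ are positive definite solutions for every $t>0$. No controller moves the eigenvalue $\sqrt\alpha$, so none is admissible.
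\end{remark}

\section{Comparison with Known Proofs}
\label{sec:comparison}

Dividing $A$, $B_2$, $C_1$ and $A_c$ by $\sqrt\alpha$ turns the $\ea$-norm into a constant multiple of an $\mathcal H_2$-norm. Scalings of this kind appear in \cite{peregudin} and \cite{dinh}. The classical LQG and $\mathcal H_2$ arguments therefore belong in the comparison, along with the proof in \cite{dps}. All of them complete a square by means of the control Riccati equation, as we do. Table~\ref{tab} lists what else they use to establish optimality.

\begin{table}[t]
\centering
\caption{What is used besides the first completion of squares}
\label{tab}
\begin{tabular}{@{}p{0.27\columnwidth}p{0.67\columnwidth}@{}}
\toprule
Proof & Further ingredients\\
\midrule
Splitting \cite{dps} & The Riccati comparison theorem \cite{ran}, state-feedback and filtering theorems, trace duality, a series-connection lemma, and additivity of the squared norm\\[0.3em]
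Stochastic \cite{astrom} & Identification of the filter state with a conditional mean whose error does not depend on the control\\[0.3em]
Frequency domain \cite{dgkf} (continuous time) & Inner transfer matrices, orthogonality of stable and antistable parts, and the solution of an output-estimation problem\\[0.3em]
Decoupling \cite{ts} & A second, dual transformation of the plant, and the solution of a disturbance decoupling problem for the resulting plant\\
\midrule
This paper & Iteration of the linear equation \eqref{eq:sylvester}\\
\bottomrule
\end{tabular}
\end{table}

The saving comes from working with an inner product. When a square is completed in $\|\rS\|_\ea^2$, the remainder is quadratic in the competing response and still has to be minimized. In $\langle\rS,\rS_{KL}\rangle_\alpha$ the remainder is linear in that response and can be summed exactly. The observer never has to be shown optimal for anything. Attainment needs no separate computation either, since it is the case $\rS=\rS_{KL}$ of \eqref{eq:main}.

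Pythagorean formulas such as \eqref{eq:pyth} are familiar in $\mathcal H_2$ theory. They underlie the description of sub-optimal controllers in \cite{dgkf}, and a recent state-feedback version appears in \cite{kolarijani}. Our contribution is the direct derivation through \eqref{eq:main}.

A scalar example shows how \eqref{eq:main} differs from the splitting. Let $\alpha=\frac12$, $c=\frac{\sqrt3}{2}$, $A=B_2=C_1=1$, and
\begin{equation*}
B_1=C_2^\top=\begin{bmatrix}c&0\end{bmatrix},\qquad
D_1=D_2^\top=\begin{bmatrix}0&1\end{bmatrix}.
\end{equation*}
Then $\Pa=\Qa=3$, $K=L=-\frac34$, $R=2$ and $J=9$. The impulse response of $\rS_{KL}$ begins with
\begin{equation*}
Z^\star_0=\begin{bmatrix}\frac34&0\\[0.2em]0&-\frac9{16}\end{bmatrix},\qquad
Z^\star_1=\begin{bmatrix}\frac34&-\frac{9c}{16}\\[0.2em]-\frac{9c}{16}&\frac9{32}\end{bmatrix}.
\end{equation*}
Let $\rS$ be the deadbeat loop obtained by setting both gains in \eqref{eq:observer} to $-1$. Its only nonzero impulse response terms are
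\begin{equation*}
Z_0=\begin{bmatrix}\frac34&0\\[0.2em]0&-1\end{bmatrix},\qquad
Z_1=\begin{bmatrix}\frac34&-c\\[0.2em]-c&1\end{bmatrix}.
\end{equation*}
Hence $\langle\rS,\rS_{KL}\rangle_\alpha=\frac94+\frac{27}4=9$, in agreement with \eqref{eq:main}, and $\|\rS\|_\ea^2=\frac{123}8$.

The proof in \cite{dps} separates the output of \eqref{eq:triangular} into the part driven by $B_1w_k$ and the part driven by $-Ke_k$, and adds their squared norms. For the deadbeat gains this gives $\frac{21}8+\frac{126}8=\frac{147}8$, which is not $\|\rS\|_\ea^2$. So the additivity fails for general gains, and the series-connection lemma of \cite{dps} also assumes \eqref{eq:K}. As written, that proof compares only controllers that share the Riccati gain $K$. Identity \eqref{eq:main} confirms its conclusion for all admissible pairs of gains.

\section{Conclusion}

Under the hypotheses of Theorem~\ref{thm:main}, the impulse responses of all admissible closed loops lie in one affine hyperplane, and the Riccati closed loop is the foot of the perpendicular from the origin to it. Verifying this directly proves the output-feedback theorem of \cite{dps} without first solving the state-feedback and filtering problems. The argument concerns a fixed $\alpha$ and leaves the scalar search over $\alpha$ unchanged.

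\appendix[Proof of Theorem \ref{thm:main}]

\begin{proof}
Write $P=\Pa$ and $Q=\Qa$. Since $B_1D_1^\top=0$, equations \eqref{eq:P} and \eqref{eq:L} say, respectively, that
\begin{equation}
\begin{aligned}
\frac1\alpha APA_L^\top+\frac1{1-\alpha}B_1B_L^\top&=P,\\
\frac1\alpha C_1PA_L^\top+\frac1{1-\alpha}D_1B_L^\top&=0.
\end{aligned}
\label{eq:rows}
\end{equation}

\emph{Step 1: Admissibility.} We use the standard eigenvector test. Suppose that $A_L^\top v=\lambda v$ with $v\ne0$ and $|\lambda|^2\ge\alpha$. Adding $L$ times the second line of \eqref{eq:rows} to the first gives $\frac1\alpha A_LPA_L^\top+\frac1{1-\alpha}B_LB_L^\top=P$, so
\begin{equation*}
\Big(\frac{|\lambda|^2}{\alpha}-1\Big)v^{\mathsf H}Pv+\frac{|B_L^\top v|^2}{1-\alpha}=0 .
\end{equation*}
Thus $|\lambda|^2=\alpha$ and $B_L^\top v=0$. Applying \eqref{eq:rows} to $v$ now shows that $p=Pv\neq0$ satisfies $Ap=\bar\lambda p$ and $C_1p=0$. This contradicts (b), because $\left[\begin{smallmatrix}p\\0\end{smallmatrix}\right]$ is an eigenvector of every $\cA$ with eigenvalue $\bar\lambda$. It also contradicts (a): the nonzero positive semidefinite matrix $\Delta=\operatorname{Re}(pp^{\mathsf H})$ has $A\Delta A^\top=\alpha\Delta$ and $C_1\Delta=0$, so $P+\Delta$ is a second solution of \eqref{eq:L}, \eqref{eq:P}. Hence $\rho^2(A_L)<\alpha$.

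The same argument, with $(A^\top,C_2^\top,B_2^\top,D_2^\top,Q,K^\top,\cA^\top)$ in place of $(A,B_1,C_1,D_1,P,L,\cA)$, gives $\rho^2(A+B_2K)<\alpha$. By \eqref{eq:triangular}, the controller \eqref{eq:observer} is admissible.

\emph{Step 2: Iteration.} Take any admissible controller \eqref{eq:controller}, and define its impulse responses by
\begin{equation*}
\begin{bmatrix}X_k\\ \Xi_k\end{bmatrix}=\cA^k\cB,\quad U_k=C_c\Xi_k,\quad Z_k=C_2X_k+D_2U_k .
\end{equation*}
Then $X_0=B_1$ and $X_{k+1}=AX_k+B_2U_k$. Mark the responses of $\rS_{KL}$ with a star. By \eqref{eq:triangular},
\begin{equation*}
KX^\star_k-U^\star_k=KE_k,\qquad E_k\doteq A_L^kB_L .
\end{equation*}
All these sequences are $O(r^k)$ for some $r<\sqrt\alpha$, so the series below converge absolutely.

Multiply the second line of \eqref{eq:rows} by $B_c$ and place it under the first. The result is
\begin{equation}
\begin{bmatrix}P\\0\end{bmatrix}
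=\frac1\alpha\cA\begin{bmatrix}P\\0\end{bmatrix}A_L^\top+\frac1{1-\alpha}\cB B_L^\top .
\label{eq:sylvester}
\end{equation}
Since $\rho(\cA)\rho(A_L)<\alpha$, iterating \eqref{eq:sylvester} gives $\left[\begin{smallmatrix}P\\0\end{smallmatrix}\right]=\sum_{k\ge0}\omega_k\cA^k\cB E_k^\top$. Multiplying on the left by $\begin{bmatrix}K&-C_c\end{bmatrix}$, we obtain
\begin{equation}
\sum_{k=0}^\infty\omega_k(KX_k-U_k)E_k^\top=KP .
\label{eq:cross}
\end{equation}

\emph{Step 3: Telescoping.} Since $C_2^\top D_2=0$, we have
\begin{multline*}
\frac1\alpha\begin{bmatrix}A^\top\\B_2^\top\end{bmatrix}Q\begin{bmatrix}A&B_2\end{bmatrix}
+\frac1{1-\alpha}\begin{bmatrix}C_2^\top\\D_2^\top\end{bmatrix}\begin{bmatrix}C_2&D_2\end{bmatrix}\\
=\begin{bmatrix}Q&0\\0&0\end{bmatrix}
+\frac1{1-\alpha}\begin{bmatrix}K^\top\\-I\end{bmatrix}R^\top R\begin{bmatrix}K&-I\end{bmatrix}.
\end{multline*}
Indeed, the lower right block is the definition of $R$. The off-diagonal blocks state that $\frac1\alpha B_2^\top QA=-\frac1{1-\alpha}R^\top RK$, which is \eqref{eq:K}. Given this, the upper left block is \eqref{eq:Q}.

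Multiply the identity by $\alpha^{-k}\begin{bmatrix}X_k^\top&U_k^\top\end{bmatrix}$ on the left and by $\left[\begin{smallmatrix}X^\star_k\\U^\star_k\end{smallmatrix}\right]$ on the right. With $V_k\doteq\alpha^{-k}X_k^\top QX^\star_k$, this yields
\begin{equation*}
\omega_kZ_k^\top Z^\star_k=V_k-V_{k+1}+\omega_k(KX_k-U_k)^\top R^\top RKE_k .
\end{equation*}
Take traces and sum over $k\ge0$. As $V_0=B_1^\top QB_1$ and $V_k\to0$,
\begin{multline*}
\langle\rS,\rS_{KL}\rangle_\alpha=\tr\big(B_1^\top QB_1\big)\\
+\tr\Big(R\sum_{k=0}^\infty\omega_k(KX_k-U_k)E_k^\top K^\top R^\top\Big),
\end{multline*}
and the right-hand side equals $J$ by \eqref{eq:cross}. This proves \eqref{eq:main}.

The case $\rS=\rS_{KL}$ gives $\|\rS_{KL}\|_\ea^2=J$. Therefore
\begin{equation*}
\|\rS-\rS_{KL}\|^2_\ea=\|\rS\|_\ea^2-2J+J,
\end{equation*}
which is \eqref{eq:pyth}. The left-hand side is nonnegative and vanishes exactly when $Z_k=Z_k^\star$ for all $k$.
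\end{proof}

\end{document}
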